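# Granular Instrumental Variables: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Hahn, He, Liao and Zhou (2026): the granular instrumental variable (GIV) estimator with unknown factor loadings is asymptotically normal, and its sandwich variance estimator is consistent. The assumptions and conclusions are unchanged. The instruments are sample eigenvectors attached to a repeated population eigenvalue, so they need not converge. The existing proof constructs a rotation under which they do, and then expands the rotated basis. We show that the eigenvector equation already gives an exact decomposition of the sample moments in which the unrotated basis is a common factor of the leading terms. This one identity yields consistency of the instrument space, the first-step correction to the variance, and a quadratic bound on the remainder.

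## 1 Introduction

Prices and quantities are set together, and an elasticity can be estimated only from variation that shifts one side of the market. In a concentrated market, shocks to individual large participants provide such variation. Gabaix and Koijen (2024) turned this observation into the method of granular instrumental variables (GIVs). To use it, one must remove common shocks whose loadings are typically unknown.

A growing literature studies the econometrics of this method. Banafti and Lee (2022) and Ramachandran (2026) estimate the factor structure in panels where both dimensions grow. Qian (2023) keeps the number of entities fixed and allows heterogeneous coefficients. The work closest to ours is Hahn, He, Liao and Zhou (2026), henceforth HHLZ. With a fixed number of entities, they recover the valid instruments from the eigenspace of the smallest eigenvalue of a second-moment matrix. Their Theorem 1 gives the limit distribution of the resulting GMM estimator and justifies its standard errors.

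The obstacle in that theorem is that the smallest eigenvalue is repeated whenever the model is over-identified. HHLZ align the sample eigenvectors with a population basis through a random rotation. They expand the aligned basis using the Davis–Kahan theorem, a perturbation bound for matrix square roots, and a quadratic matrix equation. They then undo the rotation. We cite their results by the numbering of the June 2026 version. The introduction to their December 2026 revision describes the same strategy.

This paper proves the theorem without those steps. Let $A$ and $\hat A$ be the population and sample bases. Estimating $A$ matters to first order only through $\hat A^\top m$, where $m$ is a population cross moment of the data with a structural error. Validity of the instruments means that $A^\top m=0$. For any such $m$, the eigenvector equation writes $\hat A^\top m$ as $\hat A^\top$ times a centered sample average, plus a product of two estimation errors. The factor $\hat A^\top$ is then absorbed into the GMM weights, for which consistency is all that is needed.

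The model, the estimator, the form of the variance, and the invariance of the estimator to the choice of basis are due to HHLZ. Multiplying a sample eigenvector equation by population eigenvectors is a classical device. It underlies Davis and Kahan (1970) and the projector calculus of Reiß and Wahl (2020) and Jirak and Wahl (2022). Our Lemma 2 is a one-sided identity of this kind, and we do not claim it as new perturbation theory. The contribution is to show that it can be applied to the moments directly and replaces the whole expansion of the basis. We use no lemma of HHLZ and import no perturbation theorem.

Section 2 explains the idea with one factor. Section 3 states the general identity and the theorem. Section 4 compares the available proofs and treats the over-identification test, and Section 5 concludes. The Appendix contains all proofs.

*Notation.* The letter $K$ stands for a positive constant independent of $T$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\mathrm o}$ for the operator norm, and $\rho_{\min},\rho_{\max}$ for extreme eigenvalues. For a matrix $B$, let $M_B$ be the orthogonal projection onto $\operatorname{col}(B)^\perp$, and let $B_\otimes\equiv\mathbf I_2\otimes B$. Sample and population averages are
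$$\mathbb E_T[x_t]\equiv T^{-1}\sum_{t\le T}x_t,\qquad \bar{\mathbb E}[x_t]\equiv T^{-1}\sum_{t\le T}\mathbb E[x_t].$$
Dimensions are fixed and $T\to\infty$. Population quantities may depend on $T$ and need not converge. "With probability approaching one" is abbreviated to wpa1.

## 2 A Simplified Case

This section is an illustration, and the later proofs do not rely on it. Suppose that the data are i.i.d. with finite fourth moments and that the vector of demands is
$$y_t=\phi p_t\mathbf 1_n+\ell\eta_t+u_t .$$
Here $\ell$ is an unknown unit vector orthogonal to $\mathbf 1_n$, and $\mathbb E[\eta_t^2]=\tau^2>0$. The shock $u_t$ has mean zero and variance $\sigma^2\mathbf I_n$. It is uncorrelated with $\eta_t$ and with the supply shock $\varepsilon_t$. Every $a$ orthogonal to $\mathbf 1_n$ and $\ell$ then gives a valid instrument $a^\top y_t$.

Restrict the quadratic form $\mathbb E_T[y_ty_t^\top]$ to $\mathbf 1_n^\perp$. Let $\hat\mu$ be one of its $n-2$ smallest eigenvalues, with unit eigenvector $\hat a$. The weights $\hat a$ violate the population moment condition by
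$$\hat a^\top\mathbb E[y_t\varepsilon_t]=c\,\hat a^\top\ell,\qquad c\equiv\mathbb E[\eta_t\varepsilon_t].$$
Thus a single coordinate of $\hat a$ matters. Put $\Delta\equiv\mathbb E_T[y_ty_t^\top]-\mathbb E[y_ty_t^\top]$. Since
$$\hat a^\top\mathbb E_T[y_ty_t^\top]\ell=\hat\mu\,\hat a^\top\ell,\qquad \hat a^\top\mathbb E[y_ty_t^\top]\ell=(\sigma^2+\tau^2)\,\hat a^\top\ell,$$
subtraction gives
$$\hat a^\top\ell=-\tau^{-2}\hat a^\top\Delta\ell+\tau^{-2}(\hat\mu-\sigma^2)\,\hat a^\top\ell. \tag{1}$$

By Weyl's inequality, $|\hat\mu-\sigma^2|\le\|\Delta\|_{\mathrm o}=O_p(T^{-1/2})$. Equation (1) therefore shows that $\hat a^\top\ell=O_p(T^{-1/2})$, and this in turn makes its last term $O_p(T^{-1})$. Hence
$$\hat a^\top\mathbb E_T[y_t\varepsilon_t]=\hat a^\top(\mathbb E_T-\mathbb E)\big[y_t(\varepsilon_t-c\tau^{-2}\ell^\top y_t)\big]+O_p(T^{-1}). \tag{2}$$
The same $\hat a$ appears on both sides, and it does not matter whether it converges. Estimating the instrument has only modified the error term. The next section gives the matrix version of (1).

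## 3 Granular IVs with Unknown Loadings

The general model of HHLZ is
$$y_t=\phi p_t\mathbf 1_n+\lambda\eta_t+u_t,\qquad p_t=\psi y_{S,t}+\varepsilon_t,\qquad y_{S,t}\equiv S_t^\top y_t. \tag{3}$$
The factors $\eta_t\in\mathbb R^r$ and the nonrandom $n\times r$ matrix $\lambda$ are unobserved. The market shares $S_t\in\mathbb R^n$ are nonnegative and predetermined. All variables have finite second moments, and the parameter of interest is $\theta\equiv(\phi,\psi)^\top$.

Let $e\equiv n^{-1}\mathbf 1_n$, $y_{e,t}\equiv e^\top y_t$ and $v_t\equiv y_{e,t}-\phi p_t$. Let $\bar r\equiv\operatorname{rank}((\mathbf 1_n,\lambda))$ and $k\equiv n-\bar r$. Assumptions 1–4 below are those of HHLZ, in the same order.

### 3.1 Identification

**Assumption 1.**
(i) $\mathbb E[u_t]=0$ and $\operatorname{Var}(u_t)=\sigma_{u,t}^2\mathbf I_n$;
(ii) $\operatorname{Cov}(\eta_t,u_t)=\Gamma_{\eta u,t}\mathbf 1_n^\top$ for some $\Gamma_{\eta u,t}\in\mathbb R^r$;
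(iii) $\operatorname{Cov}(\varepsilon_t,u_t)=\sigma_{\varepsilon u,t}\mathbf 1_n^\top$ for some $\sigma_{\varepsilon u,t}\in\mathbb R$;
(iv) $\bar{\mathbb E}[\eta_t\eta_t^\top]$ is nonsingular and $k\ge1$.

Fix an $n\times(n-1)$ matrix $Q$ whose columns are an orthonormal basis of $\mathbf 1_n^\perp$, such as the matrix $Q_{-1}$ of HHLZ. Define
$$\bar\Sigma_y\equiv\bar{\mathbb E}[y_ty_t^\top],\qquad S_y\equiv Q^\top\bar\Sigma_yQ,\qquad\bar\sigma_u^2\equiv T^{-1}\sum_{t\le T}\sigma_{u,t}^2 .$$
Let $\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of $S_y$, and set $\mu_n\equiv\infty$. Let $(A_0,A_{0,\perp})$ be an orthogonal matrix of corresponding eigenvectors, where $A_0$ has $k$ columns. Finally, put $A\equiv QA_0$ and $m_b\equiv\bar{\mathbb E}[y_tb_t]$ for $b\in\{v,\varepsilon\}$.

**Lemma 1.** *Under Assumption 1, $\mu_1=\dots=\mu_k=\bar\sigma_u^2<\mu_{k+1}$, the columns of $A$ are an orthonormal basis of $\operatorname{col}((\mathbf 1_n,\lambda))^\perp$, and $A^\top m_v=A^\top m_\varepsilon=0$.*

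Lemma 1 says that $A^\top y_t$ is a vector of valid instruments. It is the part of Lemmas 2–4 of HHLZ that the limit theory needs, and we reprove it for completeness.

### 3.2 An identity for the estimated GIVs

Let $\hat\Sigma_y\equiv\mathbb E_T[y_ty_t^\top]$ and $\Delta\equiv\hat\Sigma_y-\bar\Sigma_y$. Let $\hat\mu_1\le\dots\le\hat\mu_{n-1}$ be the eigenvalues of $\hat S_y\equiv Q^\top\hat\Sigma_yQ$. Take any matrix $\hat A_0$ of orthonormal eigenvectors for the first $k$ of them, and set
$$\hat A\equiv Q\hat A_0,\qquad\hat\Lambda\equiv\operatorname{diag}(\hat\mu_1,\dots,\hat\mu_k).$$
With $\Lambda_\perp\equiv\operatorname{diag}(\mu_{k+1},\dots,\mu_{n-1})$, define
$$\Upsilon\equiv QA_{0,\perp}(\bar\sigma_u^2\mathbf I_{\bar r-1}-\Lambda_\perp)^{-1}A_{0,\perp}^\top Q^\top. \tag{4}$$
If $\bar r=1$, then $A_{0,\perp}$ is empty and $\Upsilon=0$. In all cases $\|\Upsilon\|_{\mathrm o}=(\mu_{k+1}-\bar\sigma_u^2)^{-1}$.

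**Lemma 2.** *Under Assumption 1, for every $T$ and every sample,*
$$\hat A^\top M_A=\hat A^\top\Delta\Upsilon+R,\qquad R\equiv(\bar\sigma_u^2\mathbf I_k-\hat\Lambda)\hat A^\top\Upsilon. \tag{5}$$
*Moreover, with $\delta\equiv\|\Delta\|_{\mathrm o}\|\Upsilon\|_{\mathrm o}$,*
$$\|\hat A^\top M_A\|_{\mathrm o}\le2\delta,\qquad\|R\|_{\mathrm o}\le2\delta^2. \tag{6}$$

The first bound gives consistency of the instrument space. To see what the identity does for the moments, define, as in HHLZ,
$$\xi_{b,t}\equiv y_tb_t-\mathbb E[y_tb_t]+(y_ty_t^\top-\mathbb E[y_ty_t^\top])\Upsilon m_b,\qquad\xi_t\equiv(\xi_{v,t}^\top,\xi_{\varepsilon,t}^\top)^\top .$$
With $\hat m_b\equiv\mathbb E_T[y_tb_t]$, we have $\mathbb E_T[\xi_{b,t}]=\hat m_b-m_b+\Delta\Upsilon m_b$. Lemma 1 gives $M_Am_b=m_b$. Multiplying (5) by $m_b$ and adding $\hat A^\top(\hat m_b-m_b)$ to both sides therefore yields
$$\hat A^\top\hat m_b=\hat A^\top\mathbb E_T[\xi_{b,t}]+Rm_b,\qquad b\in\{v,\varepsilon\}. \tag{7}$$
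This is the general form of (2). The term in $\xi_{b,t}$ that contains $\Upsilon$ is a first-step correction in the sense of Newey (1994).

### 3.3 Estimation and inference

Define
$$D_{1,T}\equiv\mathbb E_T\begin{pmatrix}y_tp_t&0\\0&y_ty_{S,t}\end{pmatrix},\qquad D_{2,T}\equiv\mathbb E_T\begin{pmatrix}y_ty_{e,t}\\y_tp_t\end{pmatrix},\qquad D_1\equiv\mathbb E[D_{1,T}].$$
The feasible moments are $\bar g_T(\theta;\hat A)\equiv\hat A_\otimes^\top(D_{2,T}-D_{1,T}\theta)$. They are weighted by $(\hat A_\otimes^\top W_{0,T}\hat A_\otimes)^{-1}$, where the researcher chooses the symmetric positive definite $2n\times2n$ matrix $W_{0,T}$. The GIV estimator is the resulting linear GMM estimator,
$$\hat\theta(\hat A)\equiv\Gamma(D_{1,T},W_{0,T},\hat A)\,\hat A_\otimes^\top D_{2,T}, \tag{8}$$
where
$$\Gamma(D,W,B)\equiv\big(D^\top B_\otimes(B_\otimes^\top WB_\otimes)^{-1}B_\otimes^\top D\big)^{-1}D^\top B_\otimes(B_\otimes^\top WB_\otimes)^{-1}.$$

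**Assumption 2.**
(i) $|1-\phi\psi|\ge K^{-1}$ and $|\phi|+|\psi|+\|\lambda\|\le K$;
(ii) $(\mathbb E_T-\bar{\mathbb E})[a_tb_t^\top]=O_p(T^{-1/2})$ for $a,b\in\{u,\eta,\varepsilon\}$;
(iii) $\mu_{k+1}-\bar\sigma_u^2>K^{-1}$ and $\bar\sigma_u^2>K^{-1}$;
(iv) $\max_{t\le T}\mathbb E[\|u_t\|^2+\varepsilon_t^2+\|\eta_t\|^2]\le K$.

**Assumption 3.**
(i) The rate in Assumption 2(ii) also holds when $a_t,b_t\in\{S_t^\top u_t,\eta_t\otimes S_t,\varepsilon_t\}$, and when $a_t\in\{u_t,\eta_t\}$ and $b_t\in\{S_t^\top u_t,\eta_t\otimes S_t\}$;
(ii) $\mathbf 1_n^\top S_t=1$ for every $t$.

These two assumptions enter only through Lemma B.1. They make the population moments and $\Upsilon$ bounded, and the sample moments $T^{1/2}$-consistent. Let $V$ be the variance matrix of $T^{1/2}\mathbb E_T[\xi_t]$.

**Assumption 4.**
(i) $V^{-1/2}T^{1/2}\mathbb E_T[\xi_t]\to_dN(0,\mathbf I_{2n})$ and $\rho_{\min}(V)\ge K^{-1}$;
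(ii) $W_{0,T}=W_0+o_p(1)$ for a nonrandom symmetric $W_0$ with eigenvalues in $[K^{-1},K]$;
(iii) $\|A^\top\bar{\mathbb E}[y_tp_t]\|\ge K^{-1}$ and $\|A^\top\bar{\mathbb E}[y_ty_{S,t}]\|\ge K^{-1}$;
(iv) an estimator $\hat V=V+o_p(1)$ is available.

The four parts are a central limit theorem, stability of the weights, relevance of the instruments, and estimability of $V$. Define
$$\begin{aligned}\Omega&\equiv\Gamma(D_1,W_0,A)\,(A_\otimes^\top VA_\otimes)\,\Gamma(D_1,W_0,A)^\top,\\ \hat\Omega&\equiv\Gamma(D_{1,T},W_{0,T},\hat A)\,(\hat A_\otimes^\top\hat V\hat A_\otimes)\,\Gamma(D_{1,T},W_{0,T},\hat A)^\top.\end{aligned}$$

**Theorem 1** (HHLZ, Theorem 1). *Under Assumptions 1, 2, 3 and 4(i)–(iii), the estimator (8) is well defined wpa1, and*
$$\Omega^{-1/2}\,T^{1/2}\big(\hat\theta(\hat A)-\theta\big)\to_dN(0,\mathbf I_2).$$
*If Assumption 4(iv) holds as well, then $\hat\Omega=\Omega+o_p(1)$.*

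Given (7), both conclusions follow from consistency of a single matrix, $\hat G\equiv\Gamma(D_{1,T},W_{0,T},\hat A)\hat A_\otimes^\top$. This matrix depends on $\hat A$ only through its column space.

**Remark 1.** The proof also gives a finite-sample statement. Let $m\equiv(m_v^\top,m_\varepsilon^\top)^\top$. By (6) and (A.2) below, under Assumption 1 alone and whenever the estimator is defined,
$$\big\|\hat\theta(\hat A)-\theta-\hat G\,\mathbb E_T[\xi_t]\big\|\le2\,\|\hat G\|_{\mathrm o}\,\|m\|\left(\frac{\|\hat\Sigma_y-\bar\Sigma_y\|_{\mathrm o}}{\mu_{k+1}-\bar\sigma_u^2}\right)^2 .$$
The bound does not require the sampling error to be small or the sample eigenvalues to be distinct.

## 4 Extensions and Discussion

### 4.1 Comparison with existing arguments

The proof in HHLZ uses nine auxiliary results, their Lemmas C.3–C.11. The table shows what replaces each step.

| Step in HHLZ | Replacement here |
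|---|---|
| Invariance of the GMM criterion (C.3) | One cancellation in (A.1) |
| Rates for sample moments (C.4, C.5) | Lemma B.1(i) |
| Davis–Kahan theorem, in the form of Yu, Wang and Samworth (2015) (C.7) | Taking norms in (5) |
| Construction of an orthogonal aligning matrix (C.6, C.8) | Not needed |
| Square-root perturbation bound of Belloni et al. (2015) (C.9) | Not needed |
| Approximate solution of a quadratic matrix equation (C.10) | Not needed |
| Substitution of the expanded basis into the moments (C.11) | Multiplying (5) by $m_b$ |

Another route would start from the classical expansion of an eigenprojection, which in our notation reads
$$\hat A\hat A^\top-AA^\top=\Upsilon\Delta AA^\top+AA^\top\Delta\Upsilon+O(\delta^2).$$
See Kato (1966), Tyler (1981) and Koltchinskii and Lounici (2016), and Anderson (1963) for the earlier theory of repeated roots. Quoting this expansion moves the main work into the reference. Its usual proof integrates a resolvent series along a contour, and algebraic treatments are given by Wahl (2019) and Reiß and Wahl (2020). Either way, it describes the whole projection through population quantities, which is more than GMM requires. Equation (5) concerns only $\hat A^\top M_A$ and leaves $\hat A^\top$ in place. This is why it is exact and takes only two matrix multiplications to verify.

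### 4.2 The over-identification test

Theorem 2 of HHLZ also follows from (7). Let $\hat\theta^*(\hat A)$ be the estimator (8) with $W_{0,T}=\hat V$, and let
$$J\equiv T\,\bar g_T(\hat\theta^*(\hat A);\hat A)^\top(\hat A_\otimes^\top\hat V\hat A_\otimes)^{-1}\bar g_T(\hat\theta^*(\hat A);\hat A).$$

**Theorem 2** (HHLZ, Theorem 2). *Under Assumptions 1–4, $J\to_d\chi^2(2(k-1))$.*

No further work on eigenvectors is needed. The remaining step is the projection argument of Hansen (1982).

## 5 Conclusion

The limit theory of the feasible GIV estimator does not require a convergent basis of instruments. Validity places the population cross moments in the orthogonal complement of the instrument space. On that complement, the eigenvector equation gives the first-step correction with an explicit quadratic remainder. Continuity and Slutsky's theorem then deliver the theorem of HHLZ under its original assumptions.

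## References

Anderson, T. W. (1963): "Asymptotic theory for principal component analysis," *Annals of Mathematical Statistics*, 34, 122–148.

Banafti, S., and T.-H. Lee (2022): "Inferential theory for granular instrumental variables in high dimensions," arXiv:2201.06605.

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015): "Some new asymptotic theory for least squares series: Pointwise and uniform results," *Journal of Econometrics*, 186, 345–366.

Davis, C., and W. M. Kahan (1970): "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, 7, 1–46.

Gabaix, X., and R. S. J. Koijen (2024): "Granular instrumental variables," *Journal of Political Economy*, 132, 2274–2303.

Hahn, J., N. He, Z. Liao, and W. Zhou (2026): "Granular instrumental variables: Estimation and inference," arXiv:2606.14057, June 2026, revised December 2026.

Hansen, L. P. (1982): "Large sample properties of generalized method of moments estimators," *Econometrica*, 50, 1029–1054.

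Jirak, M., and M. Wahl (2022): "Quantitative limit theorems and bootstrap approximations for empirical spectral projectors," arXiv:2208.12871.

Kato, T. (1966): *Perturbation Theory for Linear Operators*. Springer.

Koltchinskii, V., and K. Lounici (2016): "Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 1976–2013.

Newey, W. K. (1994): "The asymptotic variance of semiparametric estimators," *Econometrica*, 62, 1349–1382.

Qian, E. (2023): "Heterogeneity-robust granular instruments," arXiv:2304.01273.

Ramachandran, G. G. (2026): "Inference with granular instruments in large panels," arXiv:2607.02095.

Reiß, M., and M. Wahl (2020): "Nonasymptotic upper bounds for the reconstruction error of PCA," *Annals of Statistics*, 48, 1098–1123.

Tyler, D. E. (1981): "Asymptotic inference for eigenvectors," *Annals of Statistics*, 9, 725–736.

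Wahl, M. (2019): "On the perturbation series for eigenvalues and eigenprojections," arXiv:1910.08460.

Yu, Y., T. Wang, and R. J. Samworth (2015): "A useful variant of the Davis–Kahan theorem for statisticians," *Biometrika*, 102, 315–323.

# Appendix

Section A proves the results stated in the text. Section B proves the two elementary facts that those proofs use.

## A Proofs of the Main Results

**Proof of Lemma 1.** Since $Q^\top\mathbf 1_n=0$, we have $Q^\top y_t=Q^\top\lambda\eta_t+Q^\top u_t$ and $\mathbb E[\eta_tu_t^\top]Q=0$. Hence
$$S_y-\bar\sigma_u^2\mathbf I_{n-1}=Q^\top\lambda\,\bar{\mathbb E}[\eta_t\eta_t^\top]\,\lambda^\top Q .$$
This matrix is positive semidefinite, and by Assumption 1(iv) its kernel is $\{a:\lambda^\top Qa=0\}$. The matrix $Q$ maps that kernel isometrically onto $\operatorname{col}((\mathbf 1_n,\lambda))^\perp$, which has dimension $k$. This proves the first two claims, and it shows that $A^\top y_t=A^\top u_t$.

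Since $v_t=e^\top(\lambda\eta_t+u_t)$, Assumption 1(i)–(iii) makes $\mathbb E[u_tv_t]$ and $\mathbb E[u_t\varepsilon_t]$ multiples of $\mathbf 1_n$. The last claim follows from $A^\top\mathbf 1_n=0$. *Q.E.D.*

**Proof of Lemma 2.** By (4) and $S_yA_{0,\perp}=A_{0,\perp}\Lambda_\perp$,
$$\hat A^\top(\bar\sigma_u^2\mathbf I_n-\bar\Sigma_y)\Upsilon=\hat A_0^\top A_{0,\perp}A_{0,\perp}^\top Q^\top=\hat A_0^\top(\mathbf I_{n-1}-A_0A_0^\top)Q^\top=\hat A^\top M_A .$$
By $\Upsilon=QQ^\top\Upsilon$ and $\hat S_y\hat A_0=\hat A_0\hat\Lambda$,
$$\hat A^\top(\bar\sigma_u^2\mathbf I_n-\hat\Sigma_y)\Upsilon=\hat A_0^\top(\bar\sigma_u^2\mathbf I_{n-1}-\hat S_y)Q^\top\Upsilon=(\bar\sigma_u^2\mathbf I_k-\hat\Lambda)\hat A^\top\Upsilon=R .$$
Subtracting the second display from the first gives (5).

Lemma B.2 gives $\|\bar\sigma_u^2\mathbf I_k-\hat\Lambda\|_{\mathrm o}\le\|\Delta\|_{\mathrm o}$. Since $\|\hat A\|_{\mathrm o}=1$, each term on the right of (5) has operator norm at most $\delta$, so $\|\hat A^\top M_A\|_{\mathrm o}\le2\delta$. Finally, $A^\top\Upsilon=0$ implies $\hat A^\top\Upsilon=\hat A^\top M_A\Upsilon$. Therefore $\|R\|_{\mathrm o}\le\delta\,\|\hat A^\top M_A\|_{\mathrm o}\le2\delta^2$. *Q.E.D.*

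**Proof of Theorem 1.** For an $n\times k$ matrix $B$, define
$$H(W,B)\equiv B_\otimes(B_\otimes^\top WB_\otimes)^{-1}B_\otimes^\top,\qquad G(D,W,B)\equiv\big(D^\top H(W,B)D\big)^{-1}D^\top H(W,B). \tag{A.1}$$
Wherever the inverses exist, these maps are continuous, $G(D,W,B)=\Gamma(D,W,B)B_\otimes^\top$, and $G(D,W,B)D=\mathbf I_2$. Replacing $B$ by $BC$ with $C$ nonsingular changes neither their existence nor their values, because $(BC)_\otimes=B_\otimes C_\otimes$ and $C_\otimes$ cancels in $H$. Write $\hat G\equiv G(D_{1,T},W_{0,T},\hat A)$ and $\bar G\equiv G(D_1,W_0,A)$. Then $\Omega=\bar GV\bar G^\top$ and $\hat\Omega=\hat G\hat V\hat G^\top$.

*Step 1: An exact representation.* Let $\hat m\equiv(\hat m_v^\top,\hat m_\varepsilon^\top)^\top$ and $m\equiv(m_v^\top,m_\varepsilon^\top)^\top$. Put
$$\zeta\equiv\mathbb E_T[\xi_t]+(\hat AR)_\otimes\,m .$$
Since $\hat A^\top\hat A=\mathbf I_k$, equation (7) says that $\hat A_\otimes^\top\hat m=\hat A_\otimes^\top\zeta$. Also $D_{2,T}=D_{1,T}\theta+\hat m$ and $\hat\theta(\hat A)=\hat GD_{2,T}$. Whenever $\hat G$ is defined, it follows that
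$$\hat\theta(\hat A)-\theta=\hat G\hat m=\hat G\zeta. \tag{A.2}$$
By Lemma B.1, $\delta=O_p(T^{-1/2})$ and $m$ is bounded. Thus (6) gives $\zeta=\mathbb E_T[\xi_t]+O_p(T^{-1})$.

*Step 2: Convergence of $\hat G$.* Each claim of the theorem holds if every subsequence has a further subsequence along which it holds. The nonrandom sequence $(D_1,W_0,A,V)$ is bounded, by Lemma B.1, Assumption 4(ii) and $A^\top A=\mathbf I_k$. We may therefore assume that it converges to some $(D_\infty,W_\infty,A_\infty,V_\infty)$.

The matrix $A_\infty$ has orthonormal columns, and $V_\infty$ and $W_\infty$ are positive definite by Assumption 4(i, ii). By Assumption 4(iii), the block-diagonal matrix $(\mathbf I_2\otimes A_\infty^\top)D_\infty$ has rank two. Hence $G_\infty\equiv G(D_\infty,W_\infty,A_\infty)$ is defined, and $\bar G\to G_\infty$.

Let $\hat B\equiv\hat A(\hat A^\top A)$. By Pythagoras' theorem and (6),
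$$\|A-\hat B\|^2=k-\|\hat A^\top A\|^2=\|\hat A^\top M_A\|^2\le4k\delta^2 .$$
Thus $\hat B\to_pA_\infty$. In particular, wpa1 $\hat B$ has rank $k$, so $\hat A^\top A$ is nonsingular. We also have $D_{1,T}\to_pD_\infty$ by Lemma B.1 and $W_{0,T}\to_pW_\infty$ by Assumption 4(ii). Hence $\hat G$ is defined and equals $G(D_{1,T},W_{0,T},\hat B)$ wpa1. By continuity, $\hat G\to_pG_\infty$.

*Step 3: The limits.* Step 1 and Assumption 4(i) give $T^{1/2}\zeta\to_dN(0,V_\infty)$. By (A.2) and Slutsky's theorem,
$$T^{1/2}(\hat\theta(\hat A)-\theta)\to_dN(0,\Omega_\infty),\qquad\Omega_\infty\equiv G_\infty V_\infty G_\infty^\top .$$
The matrix $\Omega_\infty$ is positive definite, because $G_\infty D_\infty=\mathbf I_2$ forces $G_\infty$ to have rank two. Since $\Omega\to\Omega_\infty$, the first claim follows. Under Assumption 4(iv), $\hat\Omega=\hat G\hat V\hat G^\top\to_p\Omega_\infty$, which gives the second. *Q.E.D.*

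**Proof of Theorem 2.** By Lemma B.1(ii) and Assumption 4(i, iv), Assumption 4(ii) holds with $W_{0,T}=\hat V$ and $W_0=V$. Pass to a subsequence as in the preceding proof. Step 1 there gives
$$\bar g_T(\hat\theta^*(\hat A);\hat A)=\hat A_\otimes^\top(\mathbf I_{2n}-D_{1,T}\hat G)\zeta,$$
so that
$$J=T\zeta^\top(\mathbf I_{2n}-D_{1,T}\hat G)^\top H(\hat V,\hat A)(\mathbf I_{2n}-D_{1,T}\hat G)\zeta .$$
As in Step 2, $H(\hat V,\hat A)\to_pH_\infty\equiv H(V_\infty,A_\infty)$. It follows that $J\to_dZ^\top(P_1-P_2)Z$, where $Z\sim N(0,\mathbf I_{2n})$ and
$$P_1\equiv V_\infty^{1/2}H_\infty V_\infty^{1/2},\qquad P_2\equiv F(D_\infty^\top H_\infty D_\infty)^{-1}F^\top,\qquad F\equiv V_\infty^{1/2}H_\infty D_\infty .$$
The matrix $P_1$ is the orthogonal projection onto the $2k$-dimensional space $\operatorname{col}(V_\infty^{1/2}(\mathbf I_2\otimes A_\infty))$. Since $H_\infty V_\infty H_\infty=H_\infty$, we have $F^\top F=D_\infty^\top H_\infty D_\infty$. Thus $P_2$ is the orthogonal projection onto $\operatorname{col}(F)$, a two-dimensional subspace of that space. Hence $P_1-P_2$ is an orthogonal projection of rank $2k-2$. *Q.E.D.*

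## B Auxiliary Lemmas

**Lemma B.1.** *(i) Under Assumptions 2 and 3, the quantities $D_1$, $m_v$, $m_\varepsilon$ and $\Upsilon$ are bounded, and $\Delta$, $D_{1,T}-D_1$, $\hat m_v-m_v$ and $\hat m_\varepsilon-m_\varepsilon$ are $O_p(T^{-1/2})$. (ii) If Assumption 4(i) also holds, then $V$ is bounded.*

**Proof of Lemma B.1.** (i) Let $z_t$ stack $u_t$, $\eta_t$, $\varepsilon_t$, $S_t^\top u_t$ and $\eta_t\otimes S_t$. Assumptions 2(ii) and 3(i) cover every block of $z_tz_t^\top$ up to transposition, so $(\mathbb E_T-\bar{\mathbb E})[z_tz_t^\top]=O_p(T^{-1/2})$. The shares are nonnegative and sum to one, so $\|S_t\|\le1$. Assumption 2(iv) then bounds $\bar{\mathbb E}[z_tz_t^\top]$.

Put $\omega_t\equiv S_t^\top(\lambda\eta_t+u_t)=\operatorname{vec}(\lambda)^\top(\eta_t\otimes S_t)+S_t^\top u_t$. From (3) and $\mathbf 1_n^\top S_t=1$,
$$y_{S,t}=\phi p_t+\omega_t,\qquad p_t=\frac{\psi\omega_t+\varepsilon_t}{1-\phi\psi}.$$
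By Assumption 2(i), each of $p_t$, $y_{S,t}$, $y_t$, $v_t$ and $\varepsilon_t$ is therefore linear in $z_t$, with bounded nonrandom coefficients that do not depend on $t$. Their second moments inherit the bound and the rate from those of $z_t$. Assumption 2(iii) bounds $\Upsilon$.

(ii) By part (i), $X_T\equiv T^{1/2}\mathbb E_T[\xi_t]=O_p(1)$. Suppose that $\rho_{\max}(V)\to\infty$ along a subsequence. Pass to a further subsequence on which corresponding unit eigenvectors $a_T$ converge. Assumption 4(i) gives $a_T^\top V^{-1/2}X_T\to_dN(0,1)$. But this variable equals $\rho_{\max}(V)^{-1/2}a_T^\top X_T=o_p(1)$, a contradiction. *Q.E.D.*

The last lemma is the special case of Weyl's inequality used in Lemma 2.

**Lemma B.2.** *Under Assumption 1, $|\hat\mu_j-\bar\sigma_u^2|\le\|\Delta\|_{\mathrm o}$ for $j\le k$.*

**Proof of Lemma B.2.** Every unit vector $a$ satisfies $|a^\top\hat S_ya-a^\top S_ya|\le\|\Delta\|_{\mathrm o}$. By Lemma 1, $a^\top S_ya\ge\bar\sigma_u^2$, with equality if $a\in\operatorname{col}(A_0)$. Taking $a$ to be the first column of $\hat A_0$ gives $\hat\mu_1\ge\bar\sigma_u^2-\|\Delta\|_{\mathrm o}$. The $k$-dimensional space $\operatorname{col}(A_0)$ contains a unit vector $a$ orthogonal to the first $k-1$ columns of $\hat A_0$. For this vector, $\hat\mu_k\le a^\top\hat S_ya\le\bar\sigma_u^2+\|\Delta\|_{\mathrm o}$. *Q.E.D.*
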